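\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}

\newcommand{\OBJ}{\mathcal{D}}
\newcommand{\EFF}{\mathrm{EFF}}
\newcommand{\WST}{\mathrm{WST}}
\newcommand{\CR}{\mbox{MO-CR}}
\newcommand{\REp}{\mathbb{R}^d_{+}}
\newcommand{\WPP}{\succsim}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\UP}{\mathrm{up}}
\newcommand{\DN}{\mathrm{down}}

\begin{document}

\title{On the Size and Computation of the Multi-objective Coordination Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Multi-objective Coordination Ratio}
\institute{}
\maketitle

\begin{abstract}
The multi-objective coordination ratio of a game with $d$ objectives is the set of best vectorial guarantees that its $q$ worst equilibrium outcomes offer against its $m$ efficient outcomes, all assumed positive. For fixed $d$, Ismaili (2018) bounded its size by $(qm)^{d-1}$ and computed it in time $O((qm)^{2d-1})$. We show that the right exponent is $\lfloor d/2\rfloor$, for every fixed $d\geq2$. Firstly, the ratio has $O((qm)^{\lfloor d/2\rfloor})$ vectors. Secondly, two-agent games attain this order for all $q,m\geq d$. Thirdly, a deterministic algorithm computes the ratio from the two sets of outcomes within the same bound, up to a polylogarithmic factor. For $d\geq4$ and $m$ polynomially bounded in $q$, this factor disappears and the algorithm is worst-case optimal. Finally, for outcomes in a bounded range, we lower the cost of the second phase of the known approximation scheme from $O(\varepsilon^{-2(d-1)(2d-1)})$ to $O(\varepsilon^{-d}\log(2/\varepsilon))$.
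\end{abstract}

\section{Introduction}

When agents care about several objectives that admit no common unit, their payoffs are vectors \cite{blackwell,shapley}, and one number no longer describes what selfish behavior costs. An equilibrium may be nearly optimal on revenue and very poor on pollution. For such games, Ismaili \cite{ismaili} extended the coordination ratio of \cite{kp} to a set of vectors, the multi-objective coordination ratio (MO-CR). Each of its vectors is a guarantee, objective by objective, that holds at every equilibrium and cannot be improved.

Consider $q$ worst equilibrium outcomes, $m$ efficient outcomes and a fixed number $d\geq 2$ of objectives. Theorem 5 of \cite{ismaili} computes MO-CR in time $O((qm)^{2d-1})$, or $O((qm)^2\log(qm))$ if $d=2$. Its proof bounds the size of MO-CR by $(qm)^{d-1}$. Two questions remain. (1) How large can MO-CR really be? (2) Can it be computed in about the time needed to write down the largest output?

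We answer the first up to a constant factor (for $q,m\geq d$) and the second up to a polylogarithmic factor. The exponents of $qm$ compare as follows.
\[
\begin{array}{l|ccccc|c}
\text{number of objectives} & ~2~ & ~3~ & ~4~ & ~5~ & ~6~ & d\\ \hline
\text{size in \cite{ismaili}} & 1&2&3&4&5& d-1\\
\text{time in \cite{ismaili}} & 2&5&7&9&11& ~2d-1~\\
\text{size and time here (tight)~} & 1&1&2&2&3& \lfloor d/2\rfloor
\end{array}
\]
For normal-form games of length $L$ with $d\geq4$, the total time drops from $O(L^{4d-2})$ to $O(L^{2\lfloor d/2\rfloor})$, which is optimal in the worst case.

\textit{Related literature on unions of orthants.}\quad
The guaranteed ratios form an intersection of $q$ unions of $m$ translates of an orthant. A \emph{single} such union has complexity $O(m^{\lfloor d/2\rfloor})$ \cite{bsty,krsv}. This fact has counterparts for monomial ideals \cite{bps}, and is used for search regions \cite{klv} and Pareto sums \cite{gmt}. Applying it twice, through complements, only bounds MO-CR by $O(q^{\lfloor d/2\rfloor}m^{\lfloor d/2\rfloor^2})$. This is enough for $d\leq3$, where such intersections were also studied as attainment surfaces \cite{fonseca}. The substance of our upper bounds is therefore the case $d\geq4$. Our proof builds on the sliding argument of Boissonnat, Sharir, Tagansky and Yvinec \cite{bsty}, which removes one orthant at a time from the description of a vertex. The new step is a reversible slide that removes one whole \emph{union} at a time.

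\textit{Works related to algorithms.}\quad
Intersections of unions of orthants arise in the Hausdorff distance under translation \cite{cdek,chan,abgk}. The closest result is by Chan \cite{chan}. For $M=qm$ orthants and $d\geq4$, he computes the volume of the intersection in time $O(M^{d/2}\log^{d/2}M)$, and tests its emptiness in time $O(M^{d/2}(\log\log M)^{O(1)})$. His orthants may have any orientation, and his algorithms do not list efficient vectors. For even $d$ his exponent equals ours, and his recursion could plausibly be adapted to list MO-CR with extra logarithmic factors. Our size bound has no such factor, and for odd $d$ it is smaller than $M^{d/2}$ by a factor $\sqrt{M}$.

Section 2 recalls the definitions. In Section 3, we determine the worst-case size of MO-CR. In Section 4, we turn the counting argument into an algorithm, and we accelerate the approximation scheme of \cite{ismaili}. Complete proofs follow the references.

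\section{Preliminaries}

Throughout, the set of objectives is $\OBJ=\{1,\ldots,d\}$ with $d\geq2$ fixed, and
\[
h=\lfloor d/2\rfloor.
\]
Hidden constants may depend on $d$. Arithmetic operations and comparisons on reals take unit time, as do the usual operations on integers of logarithmic length.

Let $\REp$ be the set of vectors with positive components. We write $\bm{y}\WPP\bm{x}$ (``$\bm y$ is above $\bm x$'') if $y_k\geq x_k$ for all $k$, and $\bm{y}\gg\bm{x}$ if $y_k>x_k$ for all $k$. Sets $\EFF[X]$ and $\WST[X]$ consist of the maximal and the minimal vectors of $X$ for $\WPP$. Quotient $\bm{y}/\bm{z}$ and minimum $\bm{x}\wedge\bm{y}$ are componentwise. Vector $\bm{x}_{-k}$ is $\bm{x}$ without component $k$, and $\bm{x}[k\leftarrow r]$ is $\bm{x}$ with component $k$ set to $r$.

In a finite multi-objective game, each agent $i$ has an action-set $A^i$ and a payoff function $\bm{u}^i:A\rightarrow\mathbb{R}^d$, where $A=\prod_iA^i$. An action-profile is a \emph{Pareto-Nash equilibrium} if no agent can, by deviating alone, gain on one objective without losing on another. The outcome of profile $\bm a$ is $\bm{u}(\bm a)=\sum_i\bm{u}^i(\bm a)$. Let $\CE$ be the set of outcomes of equilibria, and let $\CF=\EFF[\bm{u}(A)]$. We always assume that $\CE$ and $\CF$ are non-empty subsets of $\REp$.

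\begin{definition}[MO-CR \cite{ismaili}]
For finite non-empty $E,F\subset\REp$, let
\[
R[E,F]=\{\bm{\rho}\in\REp\mid\forall\bm{y}\in E,~\exists\bm{z}\in F,~\bm{y}/\bm{z}\WPP\bm{\rho}\}.
\]
The multi-objective coordination ratio is $\CR=\EFF[R]$, where $R=R[\CE,\CF]=R[\WST[\CE],\CF]$.
\end{definition}

We write $\WST[\CE]=\{\bm{y}^1,\ldots,\bm{y}^q\}$, $m=|\CF|$ and $M=qm$. No general position is assumed.

\section{The worst-case size of MO-CR}

\subsection{Reduction to ranks}

On each objective $k$, sort the $M$ quotients $\bm{y}^t/\bm{z}$ (for $1\le t\leq q$ and $\bm z\in\CF$, with repetitions) by increasing $k$th component, breaking ties arbitrarily. Let $\psi_k(r)$ be the value of rank $r$, and let $\bm\psi(\bm x)=(\psi_1(x_1),\ldots,\psi_d(x_d))$.

The vector of ranks of a quotient is called an \emph{apex}. The $m$ apexes that come from $\bm{y}^t$ form \emph{layer} $t$, denoted by $T^t$. For each $k$ and each $r\in\{1,\ldots,M\}$, exactly one apex $\bm s$ has $s_k=r$. The discrete counterpart of $R$ is
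\[
Q=\{\bm{x}\in\{0,\ldots,M+1\}^d\mid\forall t,~\exists\bm{s}\in T^t,~\bm{s}\WPP\bm{x}\}.
\]
For $\bm{x}\in\{1,\ldots,M\}^d$, let $\underline{x}_k$ and $\overline{x}_k$ be the least and the greatest rank $r$ such that $\psi_k(r)=\psi_k(x_k)$.

\begin{lemma}\label{lem:rank}
(i) One has $\EFF[Q]\subseteq\{1,\ldots,M\}^d$ and $\CR\subseteq\bm\psi(\EFF[Q])$.

\noindent(ii) For $\bm{x}\in\{1,\ldots,M\}^d$, vector $\bm\psi(\bm{x})$ is in $\CR$ if and only if $\underline{\bm{x}}\in Q$ and $\underline{\bm{x}}[k\leftarrow\overline{x}_k+1]\notin Q$ for every $k\in\OBJ$.
\end{lemma}

Thus, breaking ties loses no vector of MO-CR, and the spurious vectors that it creates can be recognized.

\subsection{Corners, vertices and two reversible moves}

Let $\bm{x}\in\{0,\ldots,M\}^d$. Apex $\bm{s}$ \emph{owns} objective $k$ at $\bm{x}$ if $s_k=x_k$. In that case, we also say that the layer of $\bm s$ owns $k$. An objective has exactly one owning apex if $x_k\geq1$, and none if $x_k=0$. The \emph{owners} at $\bm x$ are the apexes that own some objective, and $S(\bm{x})\subseteq\{1,\ldots,q\}$ is the set of their layers. For a set $S$ of layers, let $T^S=\bigcup_{t\in S}T^t$.

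\begin{definition}[Corner, vertex]
Given a non-empty set $S$ of layers, point $\bm{x}\in\{0,\ldots,M\}^d$ is an \emph{$S$-corner} if:
\begin{description}
\item[(C1)] every owner $\bm{s}$ at $\bm{x}$ belongs to $T^S$ and satisfies $\bm{s}\WPP\bm{x}$;
\item[(C2)] no apex $\bm{s}\in T^S$ satisfies $\bm{s}\gg\bm{x}$.
\end{description}
It is a \emph{vertex} if $\bm{x}\in Q$, $S(\bm{x})\neq\emptyset$ and $\bm{x}$ is an $S(\bm{x})$-corner.
\end{definition}

\begin{definition}[Moves]
For $\bm{x}\in\{0,\ldots,M\}^d$, with $\max\emptyset=0$, let
\begin{eqnarray*}
\DN^S_k(\bm{x})&=&\bm{x}\big[k\leftarrow\max\{s_k\mid\bm{s}\in T^S,~\bm{s}_{-k}\gg\bm{x}_{-k}\}\big],\\
\UP_k(\bm{x})&=&\bm{x}\big[k\leftarrow\max\{r\mid\bm{x}[k\leftarrow r]\in Q\}\big].
\end{eqnarray*}
\end{definition}

Both results lie in $\{0,\ldots,M\}^d$, and neither depends on $x_k$.

\begin{lemma}\label{lem:eff}
Every point of $\EFF[Q]$ is a vertex.
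\end{lemma}

\begin{lemma}[Removing a layer]\label{lem:layer}
If $\bm{x}$ is a vertex with $|S(\bm{x})|>h$, then $\bm{x}=\UP_k(\bm{x}')$ for some $k$ and some vertex $\bm{x}'$ with $|S(\bm{x}')|=|S(\bm{x})|-1$.
\end{lemma}

\begin{lemma}[Removing an owner]\label{lem:owner}
If $\bm{x}$ is an $S$-corner with more than $h$ owners, then $\bm{x}=\DN^S_k(\bm{x}')$ for some $k$ and some $S$-corner $\bm{x}'$ with one owner fewer.
\end{lemma}

Lemma \ref{lem:owner} is the classical argument for one union of orthants \cite{bsty,krsv}. Lemma \ref{lem:layer} is the key step: move $\UP_k$ recovers the vertex without being told which layer was removed, so each removal costs a factor $d$ in the count, instead of a factor $q$. An efficient point is therefore described by at most $h$ layers, at most $h$ apexes of these layers, and a bounded number of moves.

\begin{theorem}\label{th:size}
For every fixed $d\geq2$, it holds that $|\CR|=O\big((qm)^{\lfloor d/2\rfloor}\big)$.
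\end{theorem}

\subsection{Games that attain the bound}

The layers are rescaled copies of one another, so one might hope that games do better than arbitrary intersections of unions. They do not.

\begin{theorem}\label{th:lower}
For all $d\geq2$, $q\geq h$ and $m\geq2h$, there is a two-agent game with $\lceil\sqrt{q+m}\,\rceil$ actions per agent such that $|\WST[\CE]|=q$, $|\CF|=m$ and
\[
|\CR|\quad\geq\quad\left(\frac{qm}{8h^2}\right)^{h}.
\]
\end{theorem}

The construction interleaves staircases in $h$ disjoint pairs of objectives. Products of planar staircases are the usual extremal example for one union of orthants, and we keep the pairs from interfering by a separation similar to \cite[Lemma 3.1]{chan}.

\section{Computation}

\subsection{Computing MO-CR}

Algorithm 1 generates every short description, and then keeps the right ones.

\begin{algorithm}[h]
\KwIn{$\WST[\CE]$ and $\CF$}
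\KwOut{$\CR$}
compute the apexes and the maps $\psi_k$\;
\ForEach{set $S$ of layers with $1\leq|S|\leq h$}{
 $X^S\leftarrow$ the points of $\{0,\ldots,M\}^d$ with at most $h$ owners, all in $T^S$\;
 \textbf{repeat} $d-h$ \textbf{times:} $X^S\leftarrow X^S\cup\{\DN^S_k(\bm{x})\mid\bm{x}\in X^S,~k\in\OBJ\}$\;
}
$X\leftarrow\bigcup_S X^S$\;
\textbf{repeat} $d-h$ \textbf{times:} $X\leftarrow X\cup\{\UP_k(\bm{x})\mid\bm{x}\in X,~k\in\OBJ\}$\;
\textbf{return} $\{\bm\psi(\bm{x})\mid\bm{x}\in X\cap\{1,\ldots,M\}^d\text{ passes the test of Lemma \ref{lem:rank}(ii)}\}$\;
\caption{Computing MO-CR by down and up moves}
\end{algorithm}

A move $\UP_k$ depends on all $q$ layers, and inspecting them one by one would lose a factor $q$. We instead perform the moves in batches, against a description of the complement of $Q$ by $O(qm^h)$ points.

\begin{theorem}\label{th:time}
Let $d\geq2$ be fixed. Given $\WST[\CE]$ and $\CF$, Algorithm 1 outputs $\CR$. It can be implemented deterministically in time $O(qm\log(2qm))$ if $d\leq3$, and in time
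\[
O\left((qm)^{\lfloor d/2\rfloor}\left(1+\frac{\log m}{\log(q+1)}\right)^{d-2}\right)
\]
if $d\geq4$. In particular, if $d\geq4$ and $m\leq q^{c}$ for a constant $c$, then the time is $O((qm)^{\lfloor d/2\rfloor})$.
\end{theorem}

By Theorem \ref{th:lower}, the last bound is optimal in the worst case, since the output must be written. In terms of the length of a game, no condition on $q$ and $m$ is needed. A normal form with $n$ agents and $\alpha$ actions each has length $L=n\alpha^nd$.

\begin{corollary}\label{cor:normal}
For fixed $d\geq4$, the $\CR$ of a normal-form game of length $L$ can be computed in time $O(L^{2\lfloor d/2\rfloor})$. Every algorithm that lists it needs time $\Omega(L^{2\lfloor d/2\rfloor})$ in the worst case, already for two agents.
\end{corollary}

\subsection{Approximation of the MO-CR}

For compactly represented games, $q$ and $m$ may be exponential. One then looks for a \emph{$\kappa$-covering} of $R$: a subset $R'\subseteq R$ such that each $\bm\rho\in R$ has some $\bm\rho'\in R'$ with $\kappa\bm\rho'\WPP\bm\rho$. The scheme of \cite[Theorem 6]{ismaili} assumes a first phase that supplies sets $E$ and $F$ with
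\[
\begin{array}{ll}
\forall\bm{y}\in\CE,~\exists\bm{y}'\in E,~\bm{y}\WPP\bm{y}',\qquad&
\forall\bm{y}'\in E,~\exists\bm{y}\in\CE,~(1+\varepsilon_1)\bm{y}'\WPP\bm{y},\\
\forall\bm{z}'\in F,~\exists\bm{z}\in\CF,~\bm{z}'\WPP\bm{z},&
\forall\bm{z}\in\CF,~\exists\bm{z}'\in F,~(1+\varepsilon_2)\bm{z}\WPP\bm{z}'.
\end{array}
\]
By \cite[Lemma 1]{ismaili}, set $R[E,F]$ is then a $(1+\varepsilon_1)(1+\varepsilon_2)$-covering of $R$. The second phase computes $\EFF[R[E,F]]$. If one more rounding is allowed, a single convolution can replace this phase. Rounding followed by convolution is a familiar idea; see \cite{gkst} for a finer use on bi-objective Pareto sums.

\begin{theorem}\label{th:approx}
Let $d$ be fixed, $W\geq2$, $0<\delta\leq1$ and $G=\lceil\log_{1+\delta/3}W\rceil$. Given finite non-empty $E,F\subset[1,W]^d$, one can compute a $(1+\delta)$-covering of $R[E,F]$ with $O(G^{d-1})$ vectors in $O((|E|+|F|+G^d)\log G)$ arithmetic operations.
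\end{theorem}

For $0<\varepsilon\leq1$, taking $\varepsilon_1=\varepsilon_2=\delta=\varepsilon/4$ gives a $(1+\varepsilon)$-covering of $R$, because $(1+\varepsilon/4)^3\leq1+\varepsilon$. Suppose that $W$ is constant and that $|E|$ and $|F|$ are $O(\varepsilon^{-(d-1)})$, the sizes used in \cite{ismaili}. The second phase then costs $O(\varepsilon^{-d}\log(2/\varepsilon))$, instead of $O(\varepsilon^{-2(d-1)(2d-1)})$. We do not claim that this is optimal.

\section{Conclusion: discussion and prospects}

For a fixed number of objectives, the worst-case size of MO-CR and the time to list it both have exponent $\lfloor d/2\rfloor$ in $qm$. The upper bounds never use that the layers consist of quotients, so they hold for any intersection of $q$ unions of $m$ translates of one orthant. For instance, an intersection of $q$ monomial ideals in $d$ variables, with at most $m$ generators each, has $O((qm)^{\lfloor d/2\rfloor})$ minimal generators.

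We leave open whether the logarithmic factors of Theorem \ref{th:time} can be removed when $d\leq3$, or when $m$ is superpolynomial in $q$. Also, Algorithm 1 generates all its candidates even when MO-CR is small, and its constant grows as $d^{O(d)}$. An output-sensitive version would be useful in practice.

\section{Proof of Lemma \ref{lem:rank}}

(i) Every point of $Q$ lies below a point $\bigwedge_t\bm{s}^t$ with $\bm{s}^t\in T^t$. Such a point belongs to $Q\cap\{1,\ldots,M\}^d$, which gives the first inclusion.

Let $\bm\rho\in\CR$. In each layer $t$, choose $\bm{s}^t$ with $\bm\psi(\bm{s}^t)\WPP\bm\rho$. Then choose $\bm{x}\in\EFF[Q]$ above $\bigwedge_t\bm{s}^t$. Since every $\psi_k$ is non-decreasing, $\bm\psi(\bm{x})\in R$ and $\bm\psi(\bm{x})\WPP\bigwedge_t\bm\psi(\bm{s}^t)\WPP\bm\rho$. As $\bm\rho$ is efficient, $\bm\psi(\bm{x})=\bm\rho$.

(ii) For every apex $\bm{s}$,
\[
\bm\psi(\bm{s})\WPP\bm\psi(\bm{x})~\Leftrightarrow~\bm{s}\WPP\underline{\bm{x}},
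\qquad
\psi_k(s_k)>\psi_k(x_k)~\Leftrightarrow~s_k\geq\overline{x}_k+1.
\]
Hence $\bm\psi(\bm{x})\in R$ if and only if $\underline{\bm{x}}\in Q$. Next, $R$ contains a vector above $\bm\psi(\bm{x})$ and strictly larger on objective $k$ if and only if every layer has an apex whose image by $\bm\psi$ has these two properties. (For the ``if'' direction, take the minimum of these images.) By the two equivalences, this means $\underline{\bm{x}}[k\leftarrow\overline{x}_k+1]\in Q$. \qed

\section{Proofs of Lemmas \ref{lem:eff}, \ref{lem:layer} and \ref{lem:owner}}

\paragraph{Lemma \ref{lem:eff}.}
Let $\bm{x}\in\EFF[Q]$ and $k\in\OBJ$. Since $\bm{x}[k\leftarrow x_k+1]\notin Q$, some layer $t$ has no apex above this point. In particular, no $\bm s\in T^t$ satisfies $\bm s\gg\bm{x}$. Since $\bm{x}\in Q$, layer $t$ has an apex $\bm{s}\WPP\bm{x}$, and necessarily $s_k=x_k$. So the unique owner of $k$ is above $\bm{x}$, and its layer has no apex $\gg\bm{x}$. As this holds for every $k$, conditions (C1) and (C2) hold with $S=S(\bm{x})\neq\emptyset$. \qed

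\paragraph{Lemma \ref{lem:layer}.}
The layers of $S(\bm{x})$ own disjoint non-empty sets of objectives, and $2(h+1)>d$. Hence some layer $t\in S(\bm x)$ owns exactly one objective $k$. Let
\[
S'=S(\bm{x})\setminus\{t\}\qquad\text{and}\qquad\bm{x}'=\DN^{S'}_k(\bm{x}).
\]
Set $S'$ is non-empty because $h\geq1$.

We first show that $\bm{x}'$ is a vertex with $S(\bm{x}')=S'$.
\begin{itemize}
\item By (C2) for $\bm{x}$, every $\bm{s}\in T^{S'}$ with $\bm{s}_{-k}\gg\bm{x}_{-k}$ has $s_k\leq x_k$. Thus $\bm{x}\WPP\bm{x}'$, and so $\bm{x}'\in Q$.
\item The objectives other than $k$ keep their owners. These are above $\bm{x}$, hence above $\bm{x}'$, and their layers form exactly $S'$. If $x'_k\geq1$, the new owner of $k$ is the apex that attains the maximum in $\DN^{S'}_k$. It lies in $T^{S'}$ and is above $\bm{x}'$. So $S(\bm{x}')=S'$ and (C1) holds.
\item An apex $\bm{s}\in T^{S'}$ with $\bm{s}\gg\bm{x}'$ would have $\bm{s}_{-k}\gg\bm{x}_{-k}$ and $s_k>x'_k$, against the definition of $x'_k$. So (C2) holds.
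\end{itemize}

We now show that $\bm{x}=\UP_k(\bm{x}')$. One has $\bm{x}'[k\leftarrow x_k]=\bm{x}\in Q$. Suppose that $\bm{x}[k\leftarrow r]\in Q$ for some $r>x_k$. Then layer $t$ has an apex $\bm{s}\WPP\bm{x}[k\leftarrow r]$. This layer owns no objective $j\neq k$ at $\bm{x}$, so $s_j>x_j$ for all $j\neq k$. Hence $\bm{s}\gg\bm{x}$, which contradicts (C2) for $\bm{x}$. \qed

\paragraph{Lemma \ref{lem:owner}.}
By the same count, some owner $\bm{s}$ owns exactly one objective $k$, and there is at least one other owner. Let $r$ be the least $k$th component among the other owners. They are above $\bm{x}$ and do not own $k$, so $r>x_k$. Let $\bm{x}'=\bm{x}[k\leftarrow r]$.

The owners at $\bm{x}'$ are the owners at $\bm{x}$ except $\bm{s}$, and they are above $\bm{x}'$ by the choice of $r$. Condition (C2) is inherited because $\bm{x}'\WPP\bm{x}$. Hence $\bm{x}'$ is an $S$-corner with one owner fewer.

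Apex $\bm{s}$ is above $\bm{x}$ and owns only $k$, so $\bm{s}_{-k}\gg\bm{x}_{-k}$ and $s_k=x_k$. By (C2) for $\bm{x}$, no $\bm{s}'\in T^S$ with $\bm{s}'_{-k}\gg\bm{x}_{-k}$ has $s'_k>x_k$. Therefore $\DN^S_k(\bm{x}')=\bm{x}$. \qed

\section{Proof of Theorem \ref{th:size}}

Consider the sets built by Algorithm 1. A point has at most $d$ owners. By Lemma \ref{lem:owner} and induction, after $j$ rounds of down moves, $X^S$ contains every $S$-corner with at most $h+j$ owners. So it finally contains every $S$-corner.

Consequently, $X$ initially contains every vertex $\bm{x}$ with $|S(\bm{x})|\leq h$. By Lemma \ref{lem:layer} and induction, after $j$ rounds of up moves, it contains every vertex with $|S(\bm{x})|\leq h+j$. So it finally contains every vertex. Lemmas \ref{lem:rank}(i) and \ref{lem:eff} then give
\begin{equation}\label{eq:incl}
\CR\quad\subseteq\quad\bm\psi\big(X\cap\{1,\ldots,M\}^d\big).
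\end{equation}

There are at most $q^h$ sets $S$. An initial point of $X^S$ is obtained by choosing an $h$-tuple of apexes of $T^S$ and then, on each objective, either $0$ or the component of one of these apexes. This makes at most $(hm)^h(h+1)^d$ choices. Each round multiplies the number of points by at most $d+1$. Even when repetitions are counted,
\begin{equation}\label{eq:count}
|X|\quad\leq\quad h^h\,(h+1)^d\,(d+1)^{2(d-h)}\,(qm)^h.
\end{equation}
Equations (\ref{eq:incl}) and (\ref{eq:count}) prove the theorem. \qed

\section{Proof of Theorem \ref{th:lower}}

Assume first that $d=2h$. For $1\leq g\leq h$, call \emph{plane $g$} the pair of objectives $(2g-1,2g)$. Write $q=\sum_gq_g$ and $m=\sum_gm_g$, with $q_g\geq\lfloor q/h\rfloor\geq1$ and $m_g\geq\lfloor m/h\rfloor\geq2$. Let $K=m+1$ and $c_j=1+j/(qm)$. Define:
\begin{itemize}
\item for $0\leq j<q_g$, vector $\bm{y}^{g,j}$, equal to $(c_j,1/c_j)$ on plane $g$ and to $K^2$ elsewhere;
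\item for $1\leq i\leq m_g$, vector $\bm{z}^{g,i}$, equal to $(1/i,i)$ on plane $g$ and to $K$ elsewhere.
\end{itemize}
These form a set $Y$ of $q$ vectors and a set $Z$ of $m$ vectors. Within each set, any two vectors are incomparable. Indeed, if they have the same $g$, they are ordered oppositely on the two objectives of plane $g$. Otherwise, each is the smaller one on its own plane.

\paragraph{Many efficient ratios.}
Quotient $\bm{y}^{g,j}/\bm{z}^{g,i}$ equals $(ic_j,1/(ic_j))$ on plane $g$, and $K$ elsewhere. For $g'\neq g$, component $2g-1$ of $\bm{y}^{g,j}/\bm{z}^{g',i}$ is $c_j/K<1$.

Fix $g$, and sort the $q_gm_g$ numbers $ic_j$ as $v^g_1<v^g_2<\cdots$. Since $i\leq ic_j<i+1$, they lie in $[1,K)$ and their order is the lexicographic order on $(i,j)$. Hence any $q_g$ consecutive ones contain each index $j$ exactly once.

For every $g$, choose an integer $p_g$ with $1\leq p_g\leq q_g(m_g-1)+1$, and define $\bm\rho$ by
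\[
\rho_{2g-1}=v^g_{p_g},\qquad\rho_{2g}=1/v^g_{p_g+q_g-1}.
\]
Then $\bm{y}^{g,j}/\bm{z}^{g',i}\WPP\bm\rho$ if and only if $g'=g$ and $v^g_{p_g}\leq ic_j\leq v^g_{p_g+q_g-1}$. So each $\bm{y}\in Y$ has exactly one quotient above $\bm\rho$, and the componentwise minimum of these $q$ quotients is $\bm\rho$. Thus $\bm\rho\in R[Y,Z]$. Any $\bm\rho'\WPP\bm\rho$ in $R[Y,Z]$ must lie below the same $q$ quotients, and so equals $\bm\rho$. Distinct choices give distinct vectors, whence
\[
|\EFF[R[Y,Z]]|\quad\geq\quad\prod_{g=1}^h\big(q_g(m_g-1)+1\big)\quad\geq\quad\prod_{g=1}^h\frac{q_gm_g}{2}\quad\geq\quad\left(\frac{qm}{8h^2}\right)^h.
\]
If $d=2h+1$, append a component $1$ to all vectors. The count is unchanged.

\paragraph{The game.}
Let $Z'=K^3Z$, which only rescales the ratios. The components of $Y$ are at most $K^2$, and those of $Z'$ lie in $(K^2,K^4]$. Hence $\WST[Y\cup Z']=Y$ and $\EFF[Y\cup Z']=Z'$.

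Let $A^1=A^2=\{1,\ldots,\lceil\sqrt{q+m}\,\rceil\}$, and let $\bm{w}$ map $A$ onto $Y\cup Z'$. With $\bm{e}=(1,-1,0,\ldots,0)$, set
\[
\bm{u}^1(\bm{a})=\tfrac12\bm{w}(\bm{a})+K^4(a^1+a^2)\,\bm{e},\qquad
\bm{u}^2(\bm{a})=\tfrac12\bm{w}(\bm{a})-K^4(a^1+a^2)\,\bm{e}.
\]
A unilateral deviation changes each component of $\bm{w}/2$ by less than $K^4$. It lowers the second term of the deviator's payoff by at least $K^4$ on objective $1$ or on objective $2$. The deviator thus loses on some objective, so every profile is a Pareto-Nash equilibrium. Since $\bm{u}^1+\bm{u}^2=\bm{w}$, we obtain $\WST[\CE]=Y$ and $\CF=Z'$. \qed

\section{Proofs of Theorem \ref{th:time} and Corollary \ref{cor:normal}}

The \textbf{correctness} of Algorithm 1 follows from Equation (\ref{eq:incl}) and Lemma \ref{lem:rank}(ii). For the \textbf{time complexity}, we use two standard tools, proved here in the form that we need. The first is multi-level range searching in the manner of \cite{bm}.

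\begin{lemma}\label{lem:batch}
Let $2\leq b\leq M+1$ be an integer and $\lambda=\lceil\log_b(M+2)\rceil$. Consider $n_1$ weighted data points and $n_2$ queries in $\{0,\ldots,M+1\}^{d-1}$, each with a label in $\{1,\ldots,M\}$. In total time
\[
O\big((n_1b^{d-2}+n_2+M)\,\lambda^{d-2}\big),
\]
one can find for every query $\bm{x}$ the least weight of a data point $\bm{w}$ with the same label and $\bm{x}\gg\bm{w}$, if there is one. The same holds for the greatest weight subject to $\bm{w}\gg\bm{x}$.
\end{lemma}

\begin{proof}
Let $p_\ell(r)=\lfloor r/b^\ell\rfloor$. For $r,r'\in\{0,\ldots,M+1\}$, one has $r<r'$ if and only if $p_\ell(r')-p_\ell(r)\in\{1,\ldots,b-1\}$ for some $\ell\in\{0,\ldots,\lambda-1\}$. For the direct implication, take the most significant base-$b$ digit on which $r$ and $r'$ differ. The converse holds because $p_\ell$ is non-decreasing.

Run one pass for each $(\ell_1,\ldots,\ell_{d-2})\in\{0,\ldots,\lambda-1\}^{d-2}$. In this pass, the key of query $\bm{x}$ is its label followed by $(p_{\ell_j}(x_j))_{j\leq d-2}$. Data point $\bm{w}$ gets one copy for each $(i_1,\ldots,i_{d-2})\in\{1,\ldots,b-1\}^{d-2}$, whose key is its label followed by $(p_{\ell_j}(w_j)+i_j)_{j\leq d-2}$.

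Radix-sort all items by key and then by last component, with queries first in case of a tie. All entries are $O(M)$, so this takes time $O(n_1b^{d-2}+n_2+M)$. One scan with a running minimum gives each query the least weight of a copy with the same key and a smaller last component.

By the first paragraph, $\bm{w}$ is considered for $\bm{x}$ in some pass if and only if their labels agree and $\bm{x}\gg\bm{w}$. The answer is thus the minimum over all passes. For the last claim, reflect the components and negate the weights. \qed
\end{proof}

The second tool describes a complement by local bounds, as in \cite{krsv,klv}. Let $B$ be the set of all $\{t\}$-corners, for $t=1,\ldots,q$.

\begin{lemma}\label{lem:block}
A point $\bm{x}\in\{1,\ldots,M+1\}^d$ is outside $Q$ if and only if $\bm{x}\gg\bm{w}$ for some $\bm{w}\in B$.
\end{lemma}

\begin{proof}
If $\bm{x}\gg\bm{w}$ for a $\{t\}$-corner $\bm{w}$, then by (C2) no apex of layer $t$ is above $\bm{x}$.

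Conversely, suppose that layer $t$ has no apex above $\bm{x}$. Then $\bm{x}-(1,\ldots,1)$ satisfies (C2) for $S=\{t\}$. Among the points of $\{0,\ldots,M\}^d$ below it that satisfy (C2), take a minimal one $\bm{w}$. If $w_k\geq1$, minimality gives $\bm{s}\in T^t$ with $\bm{s}\gg\bm{w}[k\leftarrow w_k-1]$. Then $\bm{s}\WPP\bm{w}$, and (C2) forces $s_k=w_k$. So the owner of $k$ is in $T^t$ and above $\bm w$, which proves (C1). \qed
\end{proof}

Let $\bm{x}^+$ be $\bm{x}$ with its zeros replaced by ones. All ranks are at least $1$, so $\bm{x}\in Q$ if and only if $\bm{x}^+\in Q$. For $\bm{x}\in\{0,\ldots,M+1\}^d$, define
\[
\mu_k(\bm{x})=\min\{w_k\mid\bm{w}\in B,~\bm{x}^+_{-k}\gg\bm{w}_{-k}\}.
\]
This set is non-empty, by Lemma \ref{lem:block} applied to $\bm{x}^+[k\leftarrow M+1]\notin Q$. The same lemma shows that for $1\leq r\leq M+1$,
\begin{equation}\label{eq:mu}
\bm{x}[k\leftarrow r]\in Q\quad\Leftrightarrow\quad r\leq\mu_k(\bm{x}).
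\end{equation}
In particular, $\UP_k(\bm{x})=\bm{x}[k\leftarrow\mu_k(\bm{x})]$, including when $\mu_k(\bm x)=0$.

\paragraph{Implementation.}
All sets are stored as lists with repetitions. By (\ref{eq:count}), their total length is $O(M^h)$.
\begin{enumerate}
\item Sorting takes time $O(M\log(2M))$. It also provides tables for the owners and for $\underline{x}_k$ and $\overline{x}_k$. The initial lists $X^S$ are then generated in time $O(M^h)$, as in the proof of Theorem \ref{th:size}.
\item Each round of down moves is run for all sets $S$ together. For each $k$, apply Lemma \ref{lem:batch} to the $M$ data points $\bm{s}_{-k}$, weighted by $s_k$ and labeled by their layers. A move $\DN^S_k(\bm{x})$ needs one query per layer of $S$, hence at most $h$ queries.
\item Set $B$ is extracted from the lists $X^{\{t\}}$, which contain it and have total length $O(qm^h)$. Condition (C1) is checked in constant time. Condition (C2) says that the first component of $\DN^{\{t\}}_1(\bm{x})$ is at most $x_1$, which is one more query as in step 2.
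\item For each round of up moves and each $k$, the values $\mu_k$ come from Lemma \ref{lem:batch}. The data points are the $\bm{w}_{-k}$ for $\bm{w}\in B$, weighted by $w_k$, and all labels are equal.
\item The test of Lemma \ref{lem:rank}(ii) makes $d+1$ membership tests in $Q$ per point. By (\ref{eq:mu}), each needs one value of $\mu_1$, obtained as in step 4. Finally, $\bm\psi(\bm{x})=\bm\psi(\bm{x}')$ if and only if $\underline{\bm{x}}=\underline{\bm{x}}'$, so a radix sort removes the repeated outputs.
\end{enumerate}
Lemma \ref{lem:batch} is called a constant number of times, with $n_1=O(qm^h)$ and $n_2=O(M^h)$. The total time is
\[
O\big(M\log(2M)+(qm^hb^{d-2}+M^h)\,\lambda^{d-2}\big).
\]
If $d\leq3$, then $h=1$, and $b=2$ gives $O(M\log(2M))$.

If $d\geq4$, take $b=\lceil(q+1)^{1/3}\rceil$. Since $h\geq2$, one has $d-2\leq2h-1\leq3(h-1)$. Thus $b^{d-2}=O(q^{h-1})$ and $qm^hb^{d-2}=O(M^h)$. Moreover, $M\log(2M)=O(M^h)$ and $\lambda=O(1+\log m/\log(q+1))$. This proves Theorem \ref{th:time}. \qed

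\paragraph{Corollary \ref{cor:normal}.}
Sets $\WST[\CE]$ and $\CF$ are found in time $O(L^2)$, by testing all deviations and comparing all pairs of outcomes, as in \cite[Theorem 3]{ismaili}. One has $q,m\leq L$. If $m\leq q^2$, Theorem \ref{th:time} gives time $O((qm)^h)=O(L^{2h})$. Otherwise $qm\leq L^{3/2}$, and it gives time $O(L^{3h/2}\log^{d-2}L)=O(L^{2h})$.

For the lower bound, take $q=m$ in Theorem \ref{th:lower}. The game has length $L=\Theta(q)$, and its MO-CR has $\Omega(L^{2h})$ vectors. \qed

\section{Proof of Theorem \ref{th:approx}}

Let $\gamma=1+\delta/3$, so that $\gamma^2\leq1+\delta$. Logarithms, powers and roundings are componentwise. Round each $\bm{y}\in E$ to $\tilde{\bm{y}}=\lfloor\log_\gamma\bm{y}\rfloor$, and each $\bm{z}\in F$ to $\tilde{\bm{z}}=\lceil\log_\gamma\bm{z}\rceil$. Binary search among the powers of $\gamma$ does this in time $O(\log G)$ per vector. We obtain sets $\tilde E,\tilde F\subseteq\{0,\ldots,G\}^d$. Let
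\[
P=\{\bm{l}\in\{-G,\ldots,G\}^d\mid\forall\tilde{\bm{y}}\in\tilde E,~\exists\tilde{\bm{z}}\in\tilde F,~\tilde{\bm{y}}-\tilde{\bm{z}}\WPP\bm{l}\}.
\]
The output is $\{\gamma^{\bm{l}}\mid\bm{l}\in\EFF[P]\}$. Two efficient points cannot agree on their first $d-1$ components, so it has at most $(2G+1)^{d-1}$ vectors.

\paragraph{Covering.}
For all $\bm{y}\in E$ and $\bm{z}\in F$,
\[
\gamma^2\,\gamma^{\tilde{\bm{y}}-\tilde{\bm{z}}}\quad\WPP\quad\bm{y}/\bm{z}\quad\WPP\quad\gamma^{\tilde{\bm{y}}-\tilde{\bm{z}}}.
\]
The right inequality shows that $\gamma^{\bm{l}}\in R[E,F]$ for every $\bm{l}\in P$. Now let $\bm\rho\in R[E,F]$. Pair each $\bm{y}\in E$ with some $\bm{z}\in F$ such that $\bm{y}/\bm{z}\WPP\bm\rho$, and let $\bm{l}$ be the componentwise minimum of $\tilde{\bm{y}}-\tilde{\bm{z}}$ over these pairs. Then $\bm{l}\in P$, and the left inequality gives $(1+\delta)\gamma^{\bm{l}}\WPP\bm\rho$. The same holds for any point of $\EFF[P]$ above $\bm{l}$.

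\paragraph{Time.}
For $\bm{v}\in\{-G,\ldots,2G\}^d$, let $f(\bm{v})=1$ if $\bm{v}$ is above some point of $\tilde F$, and $f(\bm{v})=0$ otherwise. Taking prefix maxima of the indicator of $\tilde F$ along each axis in turn computes $f$ in time $O(G^d)$. For $\bm{l}\in\{-G,\ldots,G\}^d$,
\[
\bm{l}\in P\quad\Leftrightarrow\quad\sum_{\tilde{\bm{y}}\in\tilde E}f(\tilde{\bm{y}}-\bm{l})=|\tilde E|.
\]
These sums are entries of the convolution of the indicator of $\tilde E$ with $\bm v\mapsto f(-\bm v)$. Both arrays have size $O(G^d)$, so the fast Fourier transform computes all the sums in $O(G^d\log G)$ arithmetic operations.

Set $P$ is closed downwards within $\{-G,\ldots,G\}^d$. Hence $\bm{l}\in P$ is efficient if and only if $\bm{l}[k\leftarrow l_k+1]\notin P$ for every $k$, which takes constant time per point to check. \qed

\end{document}
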